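\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\U}{\mathbin{U}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\timer}{\mathsf{timer}}
\newcommand{\after}{\mathsf{after}}
\newcommand{\Cl}{\mathit{Cl}}

\title{On a complete axiomatisation of pointwise MTL over infinite words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\emph{Metric temporal logic} (MTL) is undecidable over infinite timed
words, and is usually tamed by forbidding punctual constraints. In this
paper, we give a sound and complete Hilbert system for MTL \emph{with}
punctual constraints (future modalities, integer constants, pointwise
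semantics, dense and divergent time). It adds to LTL five axiom schemata
and one rule, which introduces a fresh proposition behaving as a
\emph{timer}. For each bound on the constants, finitely many axioms
suffice, up to substitution. We also show that the rule cannot be traded
for finitely many axioms: no finite set of valid formulas yields, by
substitution, modus ponens and necessitation, all the valid formulas with
constants $0$ and $1$. As an application, every MTL property of the
time-divergent runs of a timed automaton is certified by the validity of
one untimed LTL formula.
\end{abstract}

\section{Introduction}

There are two classical ways to show that a system meets a temporal
specification: run a \emph{model-checker}, or write a \emph{proof}. For
the linear temporal logic LTL, both are fully understood. Formulas
translate into Büchi automata, and a short list of axioms, built around
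an induction principle, derives every valid formula \cite{GPSS80}.

For real-time systems, the standard model is the \emph{timed automaton}
\cite{AD94}, and the standard logic is Koymans' MTL \cite{K90}. Here, both
methods have been developed mainly for the fragment MITL \cite{AFH96},
which forbids \emph{punctual} constraints such as `exactly one time unit
later'. On the side of automata, Brihaye, Estiévenart and Geeraerts
\cite{BEG14} show that every MTL formula translates, over infinite words,
into a one-clock alternating timed automaton. A run of this automaton
creates unboundedly many copies of the clock, and they prove that for MITL
the copies can be grouped into boundedly many intervals. Nothing of the
kind is possible for MTL, which is decidable over finite words \cite{OW07}
but undecidable over infinite ones \cite{OW06}. Accordingly, the
procedures that admit punctuality restrict the formulas, the acceptance
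condition or the words; see for instance \cite{OW07,PW12,BSV25,HKMMP26}.

When no algorithm exists, a complete proof system is the next thing to ask
for. Koymans already listed sound axioms \cite{K90}. Completeness has
since been obtained for discrete time \cite{H90}, for abstract classes of
metric frames \cite{MR97}, and for MITL and event-clock logic in the
continuous semantics \cite{SRH02}. In that semantics, punctual constraints
make satisfiability $\Sigma^1_1$-hard \cite{AFH96}, which rules out any
effective complete system. This obstacle does not apply to the
\emph{pointwise} semantics, the one used with timed automata and in
\cite{BEG14}. Indeed, Demri and Lazi\'c \cite{DL09} have shown that the
valid formulas of a closely related logic on infinite data words are
recursively enumerable. But an enumeration does not say which laws of time
make a formula valid, and, as far as we know, no complete system has been
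given for pointwise MTL over dense time.

The difficulty lies in induction. Suppose that every event is repeated one
time unit later, and that the first time unit contains $k$ events at
distinct instants. Then so does every later time unit. The evident
invariant counts the events in a sliding window, and MTL has no modality
for counting (cf.\ \cite{HR07}). In general, an invariant has to describe
the relative positions of many clock copies, which a formula cannot name.

In the present work, we show that one simple device is enough. A
\emph{timer} is a fresh proposition that is switched on by an event, stays
on for a fixed duration, and ignores further events while it is on. In
Section~\ref{sec:system} we define a proof system, in the language of MTL
itself, that consists of LTL, five axiom schemata, and a rule allowing one
to assume a timer. Our main result (Theorem~\ref{thm:complete}) is that
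\emph{this system derives exactly the formulas of future MTL, with integer
constants, that are valid over time-divergent infinite timed words}. A
valid formula with constants at most $c\geq 1$ has a derivation with
constants at most $4c+2$. The proof has two steps. First, in
Section~\ref{sec:general}, we build for every consistent formula a
\emph{generalised word}, whose order need not be that of $\N$. Then, in
Section~\ref{sec:transfer}, we extract a true timed word from it. The key
fact is that timers force every finite timed pattern to have a
\emph{latest occurrence} below any given point, if it has one there at
all. In Section~\ref{sec:mc} we apply the theorem to model-checking.
Finally, in Section~\ref{sec:needed}, we prove that, without the timer
rule, no finite set of further axioms gives completeness, even for the
constants $0$ and $1$ (Theorem~\ref{thm:needed}).

Several ingredients are borrowed. Rules with a fresh proposition, and
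their use for naming points, go back to Gabbay \cite{G81}. Auxiliary
history variables and timers are familiar in deductive verification
\cite{AL94,KP02}. Passing through a definably well-ordered model is the
method of Doets and Venema \cite{D89,V93}. The encoding of clock
configurations by words, to which Higman's lemma applies, is that of
\cite{OW07,LW08}, also used in \cite{BEG14}. What is new is the system,
the argument by latest occurrences, and the negative result. Unlike
\cite{BEG14}, we do not consider Zeno words.

\section{Preliminaries}

\paragraph{Basic notions.} An \emph{interval} is a non-empty convex subset
of $\R^+$ whose endpoints are in $\N\cup\{\infty\}$. Singular intervals
$\{a\}$ are allowed. We write $I<J$ if all elements of $I$ are smaller
than all elements of $J$, and $I+J$ for $\{s+t\mid s\in I,t\in J\}$. We
let $\dn I$ be the set of non-negative reals smaller than all elements of
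$I$. An interval $I$ is \emph{initial} if $0\in I$, and we then let
$\bar I=\R^+\setminus I$. The sets $\dn I$ and $\bar I$ are intervals or
are empty.

We fix a countably infinite set of propositions. A \emph{timed word} is an
infinite sequence $\theta=(\sigma_0,\tau_0)(\sigma_1,\tau_1)\ldots$, where
each $\sigma_i$ is a set of propositions and $\tau_0\leq\tau_1\leq\cdots$
is an \emph{unbounded} sequence in $\R^+$.

We use Higman's lemma \cite{H52}: finite words over a well-quasi-ordered
alphabet are well-quasi-ordered by subword embedding. That is, in every
infinite sequence of such words, some word embeds in a later one.

\paragraph{Metric temporal logic.} With $p$ a proposition and $I$ an
interval, formulas are given by
\[
\varphi ::= \top \mid p \mid \neg\varphi \mid \varphi\wedge\varphi \mid
\varphi\U\varphi \mid \lozenge_I\varphi .
\]
The \emph{constants} of a formula are the finite endpoints of its
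intervals.

\begin{definition}[Semantics of MTL]\label{def:sem}
We let $(\theta,i)\models p$ iff $p\in\sigma_i$. Boolean connectives have
their usual meaning, and:
\begin{itemize}
\item $(\theta,i)\models\alpha\U\beta$ iff there is $j>i$ such that
$(\theta,j)\models\beta$, and $(\theta,k)\models\alpha$ whenever $i<k<j$;
\item $(\theta,i)\models\lozenge_I\alpha$ iff there is $j>i$ such that
$(\theta,j)\models\alpha$ and $\tau_j-\tau_i\in I$.
\end{itemize}
A timed word satisfies $\varphi$ if $\varphi$ holds at its position $0$. A
formula is \emph{valid} if all timed words satisfy it. It then holds at
all their positions.
\end{definition}

We use the shortcuts $\X\alpha=\bot\U\alpha$,
$\lozenge\alpha=\top\U\alpha$, $\Box\alpha=\neg\lozenge\neg\alpha$,
$\Box_I\alpha=\neg\lozenge_I\neg\alpha$,
$\E\alpha=\alpha\vee\lozenge\alpha$, $\A\alpha=\alpha\wedge\Box\alpha$,
and
\[
\alpha\U_I\beta \;=\; (\alpha\U\beta)\wedge\lozenge_I\beta\wedge
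\Box_{\dn I}\big(\alpha\wedge(\alpha\U\beta)\big).
\]
Both $\lozenge_\emptyset\alpha$ and $\alpha\U_\emptyset\beta$ stand for
$\bot$. It is well known that $\alpha\U_I\beta$ has the expected meaning:
$\beta$ holds at a later position at a distance in $I$, and $\alpha$ holds
strictly in between. For the less obvious direction, take the last
position at a distance in $\dn I$ (the current one if there is none); the
first $\beta$ after it is a witness. Hence our syntax covers all of future
MTL, including the non-strict until of \cite{BEG14}.

\paragraph{The untimed reading.} Any formula can be read as an LTL
formula, by treating its maximal subformulas of the form
$\lozenge_I\alpha$ as unrelated propositions. We call it \emph{LTL-valid}
or \emph{LTL-satisfiable} if this LTL formula is valid or satisfiable over
untimed infinite words. Both properties are decidable.

\section{The proof system for MTL on infinite words}\label{sec:system}

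In this section, we define the system, prove it sound, and single out the
derivations that will be enough for completeness.

\paragraph{Timers.} For an initial interval $I$, a formula $\alpha$ and a
proposition $z$, we let $\timer_I(z,\alpha)$ be
\[
\neg z\;\wedge\;\A\big(\neg z\wedge\neg\alpha\rightarrow\X\neg z\big)
\;\wedge\;\A\big(\neg z\wedge\alpha\rightarrow
\Box_I z\wedge\neg(z\U_{\bar I}z)\big).
\]
So $z$ is initially off, and stays off up to a position where $\alpha$
holds. It is then on at all later positions at a distance in $I$. It is
off again at the first position beyond, where the process restarts.

\begin{definition}[The proof system]
The axioms are the following, for all formulas $\alpha,\beta$ and all
intervals $I,J,K$.
\[
\begin{array}{l@{\quad}l@{\qquad}l}
\mathrm{(A0)} & \text{every LTL-valid formula}\\[2pt]
\mathrm{(A1)} & \Box_I(\alpha\rightarrow\beta)\rightarrow
  (\lozenge_I\alpha\rightarrow\lozenge_I\beta)\\[2pt]
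\mathrm{(A2)} & \lozenge_{I\cup J}\alpha\leftrightarrow
  \lozenge_I\alpha\vee\lozenge_J\alpha
  & \text{if } I\cup J \text{ is an interval}\\[2pt]
\mathrm{(A3)} & \lozenge_I\alpha\wedge\lozenge_J\beta\rightarrow
  \lozenge(\alpha\wedge\lozenge\beta) & \text{if } I<J\\[2pt]
\mathrm{(A4)} & \lozenge_I\lozenge_J\alpha\rightarrow\lozenge_K\alpha
  & \text{if } I+J\subseteq K\\[2pt]
\mathrm{(A5)} & \lozenge_I\alpha\leftrightarrow
  \lozenge\alpha\wedge\Box_{\dn I}\lozenge\alpha
  & \text{if } I \text{ is unbounded}
\end{array}
\]
The rules are modus ponens, necessitation (from $\alpha$ infer
$\Box\alpha$), and the \emph{timer rule}
\[
\frac{\timer_I(z,\alpha)\rightarrow\varphi}{\varphi}\qquad
\text{if $I$ is initial and $z$ occurs neither in $\alpha$ nor in
$\varphi$.}
\]
\end{definition}

Since LTL is finitely axiomatisable \cite{GPSS80}, (A0) can be replaced by
finitely many schemata. Once the constants are bounded, there are finitely
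many intervals, and so finitely many axioms up to substitution.

\begin{proposition}\label{prop:sound}
Every derivable formula is valid.
\end{proposition}
\begin{proof}
Only (A5) and the timer rule need an argument. In (A5), a witness of
$\lozenge_I\alpha$ comes after all positions at a distance in $\dn I$,
which gives one direction. For the other, take the last position at a
distance in $\dn I$, or the current one if $\dn I=\emptyset$. It exists
because time diverges. It satisfies $\lozenge\alpha$, and all later
positions are at a distance in $I$.

For the timer rule, let $\theta$ be a timed word. Redefine $z$ along
$\theta$, from left to right, as described above. This does not affect
$\alpha$ or $\varphi$. The new word satisfies $\timer_I(z,\alpha)$, hence
$\varphi$.\qed
\end{proof}

\begin{example}\label{ex:count}
The property discussed in the introduction is expressed by the formula
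$\varphi_k$:
\[
\A\big(\lozenge_{\{1\}}\top\wedge\neg\lozenge_{\{0\}}\top\big)\wedge
\X^k p\wedge\neg\lozenge_{(1,\infty)}p
\;\rightarrow\;\A\big(\Box_{[0,1]}q\rightarrow\X^k q\big).
\]
The premise implies that timestamps are distinct, that their set is closed
under adding $1$, and that at least $k$ of them lie in
$(\tau_0,\tau_0+1]$. Each of these has an integer translate in
$(\tau_i,\tau_i+1]$, so $\tau_{i+k}\leq\tau_i+1$ for all $i$. Hence
$\varphi_k$ is valid. To see how a timer helps, assume the premise and
$\timer_{[0,1)}(z,\top)$. Then $z$ is off exactly at the times
$\tau_0,\tau_0+1,\ldots$, and an invariant can now be written in LTL: two
successive positions where $z$ is off are at least $k$ positions apart.
\end{example}

\paragraph{Certificates.} Let $C\in\N$. A \emph{$C$-certificate} for
$\varphi$ is an LTL-valid formula, with constants at most $C$, of the form
\[
\timer_{I_1}(z_1,\alpha_1)\wedge\cdots\wedge\timer_{I_k}(z_k,\alpha_k)
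\wedge\A\chi_1\wedge\cdots\wedge\A\chi_l\;\rightarrow\;\varphi .
\]
Here the $\chi_j$ are instances of (A1)--(A5), the $z_i$ are distinct, and
$z_i$ does not occur in $\varphi,\alpha_1,\ldots,\alpha_i$. A certificate
yields a derivation of $\varphi$ with the same constants. It is an
instance of (A0). Necessitation and propositional reasoning remove the
$\A\chi_j$, and the timer rule removes the timers, from the last to the
first.

\section{Generalised words: a class of models for the axioms}
\label{sec:general}

In this section, we fix $C\geq1$, and all formulas and intervals have
constants at most $C$. We show that a formula whose negation has no
certificate holds in a structure that looks like a timed word as far as
\emph{definable} sets are concerned.

\paragraph{Generalised words.} The \emph{regions} are the intervals
$\{0\},(0,1),\{1\},\ldots,\{C\}$ and $(C,\infty)$. Consider a non-empty
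linear order of \emph{points}, each labelled by a set of propositions,
together with a region $d(x,y)$ for all points $x<y$. We let
$d(x,x)=\{0\}$, and write for instance $d(x,y)<a$ for
$d(x,y)\subseteq[0,a)$. Formulas are interpreted as in
Definition~\ref{def:sem}, with $d(x,y)\subseteq I$ as the condition on
distances. A set of points is \emph{definable} if it is the set where some
formula holds. We freely use definable sets as formulas.

\begin{definition}
Such a structure is a \emph{generalised word} if:
\begin{enumerate}[(G1)]
\item for all $x<y<u$, the region $d(x,u)$ meets $d(x,y)+d(y,u)$;
\item for all $x$, there is $y>x$ with $d(x,y)=(C,\infty)$;
\item singletons are definable, and every non-empty definable set has a
least element, and also a greatest one if it is bounded above;
\item for every definable $S$ and every initial $I$, there is a definable
$Z$ such that, for all $y$: $y\in Z$ iff some $x<y$ satisfies
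$x\in S\setminus Z$ and $d(x,y)\subseteq I$.
\end{enumerate}
\end{definition}

Points have no timestamps, but any finitely many of them can be given
some. A \emph{timing} of $x_1<\cdots<x_n$ is a sequence of reals
$t_1,\ldots,t_n$ such that $t_l-t_k\in d(x_k,x_l)$ for all $k<l$.

\begin{lemma}\label{lem:timing}
Assume (G1), and let $x_1<\cdots<x_n$. Every timing of
$x_1,\ldots,x_{n-1}$ extends to a timing of $x_1,\ldots,x_n$. Hence every
finite set of points has a timing.
\end{lemma}
\begin{proof}
We need a common element of the convex sets $T_k=t_k+d(x_k,x_n)$, for
$k<n$. On the real line, it suffices that they meet pairwise. For $k<l<n$,
the sets $T_k$ and $T_l$ meet iff $t_l-t_k$ belongs to the difference set
$d(x_k,x_n)-d(x_l,x_n)$. The finite endpoints of this convex set are
integers at most $C$, so its non-negative part is a union of regions. By
(G1) it meets $d(x_k,x_l)$. So it contains this region, and with it
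$t_l-t_k$.\qed
\end{proof}

We can therefore reason about the distances between finitely many points
as we do with reals, and we will do so without further notice.

\begin{lemma}\label{lem:basic}
The following hold in a generalised word, for every definable $S$ and
every initial $I$.
\begin{enumerate}[(i)]
\item If no two distinct points of $S$ are at a distance in $I$, then the
set $S^I=\{y\mid \exists x\in S: x<y,\ d(x,y)\subseteq I\}$ is definable.
\item Every point has an immediate successor.
\item Let $I$ be bounded and $x$ be a point. If $S$ contains some
$y\geq x$ with $d(x,y)\subseteq I$, then it contains a last such $y$.
\item All instances of (A5) hold at all points.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The set $Z$ given by (G4) is disjoint from $S$, so it equals $S^I$.
(ii) The set $\{x\}^{[0,\infty)}$ is definable, and is non-empty by (G2).
Take its least element. (iii) The set $S\cap(\{x\}\cup\{x\}^I)$ is
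definable, and is bounded by the point that (G2) gives for $x$. (iv) Argue
as in Proposition~\ref{prop:sound}, using (iii).\qed
\end{proof}

\begin{proposition}\label{prop:henkin}
Let $\varphi$ have constants at most $C$. If $\neg\varphi$ has no
$C$-certificate, then $\varphi$ holds at some point of a generalised word.
\end{proposition}
\begin{proof}
Let $V_0$ be the set of propositions of $\varphi$. Obtain $V_{i+1}$ from
$V_i$ by adding a new proposition $z_{I,\alpha}$ for each initial $I$ and
each formula $\alpha$ over $V_i$ that has not been treated yet. From now
on, formulas are over $\bigcup_i V_i$. Consider the set made of $\varphi$,
all formulas $\timer_I(z_{I,\alpha},\alpha)$, and all formulas $\A\chi$
with $\chi$ an instance of (A1)--(A5). Each of its finite subsets is
LTL-satisfiable. Otherwise, listing the timers in their order of creation
would give a certificate for $\neg\varphi$.

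Extend this set to a maximal set $\Gamma$ whose finite subsets are
LTL-satisfiable. Then $\Gamma$ contains each formula or its negation, and
all the LTL consequences of its finite subsets. We say `by LTL' when we
use this closure property.

By (A2) and (A5), $\Gamma$ contains
$\A(\lozenge_{[0,\infty)}\alpha\leftrightarrow\lozenge\alpha)$ and
$\A(\lozenge_I\alpha\rightarrow\lozenge\alpha)$. With (A1), it follows
that $\lozenge_I$ is \emph{monotone}: if
$\A(\alpha\rightarrow\beta)\in\Gamma$, then
$\A(\lozenge_I\alpha\rightarrow\lozenge_I\beta)\in\Gamma$. Using (A1)
again, $\Gamma$ contains
\begin{equation}\label{eq:normal}
\A\big(\Box_I\alpha\wedge\lozenge_I\beta\rightarrow
\lozenge_I(\alpha\wedge\beta)\big)\quad\text{and}\quad
\A\big(\Box_I\alpha\wedge\Box_I\beta\rightarrow
\Box_I(\alpha\wedge\beta)\big).
\end{equation}

\smallskip\noindent\underline{Points.}
A \emph{name} is a formula $n$ such that $\E n$ and
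$\A(n\rightarrow\Box\neg n)$ are in $\Gamma$. We write $n\Vdash\alpha$ if
$\E(n\wedge\alpha)\in\Gamma$, or equivalently if
$\A(n\rightarrow\alpha)\in\Gamma$. We identify two names $n$ and $m$ if
$n\Vdash m$, and let $n<m$ if $n\Vdash\lozenge m$. By LTL, this gives a
linear order of points, on which $\Vdash$ is well defined and respects the
Boolean connectives. Moreover, if $\A\alpha\in\Gamma$, then
$n\Vdash\alpha$ for all $n$. We label $n$ by $\{p\mid n\Vdash p\}$.

Write $\after(\alpha)$ for $z_{[0,\infty),\alpha}$. Its timer formula says
that it holds exactly at the positions strictly after the first $\alpha$.
So, if $\E\alpha\in\Gamma$, then by LTL $\alpha\wedge\neg\after(\alpha)$
is a name, and it is the least point $n$ with $n\Vdash\alpha$. Hence
\begin{equation}\label{eq:exists}
\E\alpha\in\Gamma\quad\text{iff}\quad n\Vdash\alpha
\text{ for some point } n.
\end{equation}
Suppose in addition that all such points are at most $b$. Then
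$\E(\alpha\wedge\after(b))\notin\Gamma$ by~\eqref{eq:exists}. So, by LTL,
$\alpha\wedge\Box\neg\alpha$ is a name, and it is the greatest such point.
Also, a name $n$ satisfies $m\Vdash n$ only for $m=n$. Thus (G3) will
hold, and $\varphi$ will hold at some point, as soon as we know that
$\Vdash$ is the satisfaction relation. We check this for the two
modalities.

\smallskip\noindent\underline{Until.}
The points $m$ with $m\Vdash\after(n)$ are those after $n$. By LTL,
$n\Vdash\alpha\U\beta$ iff $\E(\after(n)\wedge\beta)\in\Gamma$ and, for
the least $m$ with $m\Vdash\after(n)\wedge\beta$, we have
$\E(\after(n)\wedge\lozenge m\wedge\neg\alpha)\notin\Gamma$.
By~\eqref{eq:exists}, this is the semantic clause for $\U$.

\smallskip\noindent\underline{Distances.}
Let $n<m$. By (A5) and (A2), $n\Vdash\lozenge_r m$ for some region $r$.
Two such regions would give $n\Vdash\lozenge(m\wedge\lozenge m)$ by (A3),
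which is impossible for a name. We let $d(n,m)=r$. By monotonicity, this
does not depend on the names chosen for the two points.

By (A2), it suffices to check the clause for $\lozenge_r\alpha$ with $r$ a
region. If $n<m$, $d(n,m)=r$ and $m\Vdash\alpha$, then
$n\Vdash\lozenge_r\alpha$ by monotonicity. For the converse, we first find
a formula $z$ such that
\begin{equation}\label{eq:threshold}
n\Vdash\Box_{\dn r}z\wedge\Box_r\neg z .
\end{equation}
If $r=\{0\}$, take $z=\bot$. Otherwise let $I=\dn r$ and $z=z_{I,n}$. By
LTL, $z$ is off up to and including $n$, and once it is off after $n$ it
stays off. So, from $n$ on, $\lozenge z$ implies $z\U z$. The timer
formula also gives $n\Vdash\Box_I z\wedge\neg(z\U_{\bar I}z)$. Suppose
that $n\Vdash\lozenge_r z$. Then $n\Vdash\lozenge_{\bar I}z$ and
$n\Vdash z\U z$. Moreover $n\Vdash\Box_I(z\U z)$, since otherwise (A3)
would give $n\Vdash\lozenge(\neg(z\U z)\wedge\lozenge z)$.
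With~\eqref{eq:normal} we get $n\Vdash z\U_{\bar I}z$, a contradiction.
This proves~\eqref{eq:threshold}.

Now let $n\Vdash\lozenge_r\alpha$. By~\eqref{eq:normal}
and~\eqref{eq:threshold}, $n\Vdash\lozenge_r(\alpha\wedge\neg z)$. So
there is a least $m>n$ with $m\Vdash\alpha\wedge\neg z$. If $d(n,m)<r$,
then $n\Vdash\lozenge_{\dn r}\neg z$, against~\eqref{eq:threshold}. If
$d(n,m)>r$, then (A3) gives
$n\Vdash\lozenge(\alpha\wedge\neg z\wedge\lozenge m)$, against the choice
of $m$. Hence $d(n,m)=r$, as required.

\smallskip\noindent\underline{The remaining conditions.}
For (G1), let $n<m<u$, and let $K$ be the union of the regions that meet
$d(n,m)+d(m,u)$. By (A4), $n\Vdash\lozenge_K u$, so $d(n,u)$ is one of
these regions. For (G2), (A5) gives $n\Vdash\lozenge_{(C,\infty)}\top$.

For (G4), let $\alpha$ define $S$, and let $Z$ be defined by
$z=z_{I,\alpha}$. Every $x\in S\setminus Z$ satisfies $\Box_I z$, which
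gives one direction. Conversely, let $y\in Z$. Since $\neg z\in\Gamma$,
the least point is not in $Z$. So there is a last $x<y$ outside $Z$, by
(G3) applied to $\neg z\wedge\lozenge y$. It does not satisfy $\X\neg z$,
so $x\in S$. If $d(x,y)\subseteq\bar I$, then all points after $x$ at a
distance in $I$ precede $y$, and so $x$ satisfies $z\U_{\bar I}z$. The
timer formula forbids this. Hence $d(x,y)\subseteq I$.\qed
\end{proof}

\section{From generalised words to timed words}\label{sec:transfer}

In this section, we fix $c\geq1$, let $C=4c+2$, and fix a generalised
word. We will walk through it and write down a timed word as we go.
Following successors is not enough, because the point that fulfils an
eventuality may be infinitely many steps away. So we will also \emph{jump}
to later places that look the same locally.

\paragraph{Anchors.} We first use timers to lay marks along the word.

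\begin{lemma}\label{lem:anchors}
There is a definable set $N$ of points, called \emph{anchors}, such that:
\begin{enumerate}[(i)]
\item distinct anchors are at distance at least $1$;
\item every point $x$ has an anchor $a\leq x$ with $d(a,x)<1$;
\item $N$ is the union of definable sets $S_1,\ldots,S_C$, in each of
which distinct points are at distance at least $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply (G4) to the set of all points and to $[0,1)$, and let $N$ be the
complement of $Z$. This gives (i) and (ii). Let $R_1=N$. Given $R_i$,
apply (G4) to $R_i$ and $[0,C)$ to get $Z_i$. Let $S_i=R_i\setminus Z_i$
and $R_{i+1}=R_i\cap Z_i$. Distinct points of $S_i$ are at distance at
least $C$, and the sets $S_i$ are pairwise disjoint. A point of $R_{C+1}$
would be preceded, at distance less than $C$, by a point of each of
$S_1,\ldots,S_C$. This makes $C+1$ anchors within less than $C$ time
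units, against (i). So $R_{C+1}=\emptyset$.\qed
\end{proof}

\paragraph{Patterns.} A \emph{pattern} consists of definable sets
$A_1,\ldots,A_n$, regions $r_{kl}\subseteq[0,2c]$ for $1\leq k<l\leq n$,
and an index $e$. An \emph{occurrence} of it is a sequence of points
$x_1<\cdots<x_n$ with $x_k\in A_k$ and $d(x_k,x_l)=r_{kl}$. The point
$x_e$ is the \emph{focus} of the occurrence.

The set of foci need not be definable, since it may depend on what
happened exactly one time unit earlier. So (G3) does not apply to it.
Still, we have the following.

\begin{proposition}[Latest occurrence]\label{prop:latest}
If the set of foci of a pattern is non-empty and bounded above, then it
has a greatest element.
\end{proposition}
\begin{proof}
Let $a$ be an anchor. For $0\leq\ell\leq2c$, \emph{layer} $\ell$ of $a$ is
the set of points $x\geq a$ with $d(a,x)\subseteq[\ell,\ell+1)$. To
compare the \emph{phases} of two points in the layers of $a$, take a
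timing of these points and $a$, with $a$ at time $0$, and compare the
fractional parts. The result depends only on the two layers and on the
region between the two points. By Lemma~\ref{lem:timing}, this comparison
is a total preorder. Conversely, layers and phases determine the region
between two points. They also determine which point comes first, unless
the two have the same layer and the same phase.

An occurrence is \emph{based} at $a$ if $x_1$ is in layer $0$ of $a$. All
its points are then in layers of $a$. Every occurrence is based at some
anchor. Fix one set $S$ among $S_1,\ldots,S_C$, and numbers
$\ell_1,\ldots,\ell_n\leq 2c$. Let $\mathcal O$ be the set of occurrences
based at some $a\in S$ in which each $x_k$ is in layer $\ell_k$ of $a$.
There are finitely many such sets $\mathcal O$. So it suffices to find a
greatest focus in $\mathcal O$, assuming $\mathcal O\neq\emptyset$. Since
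$C=2(2c+1)$,
\begin{equation}\label{eq:far}
\text{points in layers of different anchors of $S$ are at distance more
than $2c+1$.}
\end{equation}

\smallskip\noindent\underline{Equal phases.}
The numbers $\ell_k$ and the regions $r_{kl}$ determine how the phases of
$x_1,\ldots,x_n$ compare. Group the indices into classes $K_1,\ldots,K_m$
of equal phase, listed by increasing phase. Let $B_k=A_k$ if $k$ is the
last index of its class, and
\[
B_k=A_k\wedge\lozenge_{\{\ell_{k'}-\ell_k\}}B_{k'}
\]
if $k'$ is the next index of that class. For $k$ the first index of $K_h$,
let $H_h=B_k$ and $\lambda_h=\ell_k$, and call $x_k$ the $h$-th
\emph{head} of the occurrence. Points $y_1,\ldots,y_m$ are then the heads
of an occurrence of $\mathcal O$ based at $a$ iff each $y_h$ is in $H_h$
and in layer $\lambda_h$ of $a$, and their phases are strictly increasing.

\smallskip\noindent\underline{Greedy heads.}
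For $a\in S$, let $y_m(a)$ be the last point of $H_m$ in layer $\lambda_m$
of $a$. For $h<m$, let $y_h(a)$ be the last point of $H_h$ in layer
$\lambda_h$ of $a$ whose phase is smaller than that of $y_{h+1}(a)$. The
points among which $y_h(a)$ is chosen are its \emph{candidates}. There are
none if $y_{h+1}(a)$ is undefined. We show, by downward induction on $h$,
that $y_h(a)$ exists whenever it has a candidate, and that the set $Y_h$
of all points $y_h(a)$, for $a\in S$, is definable.

The union $L_\ell$ of the layers $\ell$ of all $a\in S$ is definable by
Lemma~\ref{lem:basic}(i): we have $L_0=S\cup S^{[0,1)}$, and
$L_\ell=S^{[0,\ell+1)}\setminus S^{[0,\ell)}$ for $\ell>0$. Let $D_h$ be
the set of all candidates for the points $y_h(a)$. Then
$D_m=H_m\wedge L_{\lambda_m}$. For $h<m$, let
$\delta=\lambda_{h+1}-\lambda_h$. We have
\[
D_h=\begin{cases}
H_h\wedge L_{\lambda_h}\wedge\lozenge_{(\delta,\delta+1)}Y_{h+1}
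 & \text{if }\delta\geq0,\\[2pt]
H_h\wedge L_{\lambda_h}\wedge (Y_{h+1})^{[0,-\delta)}
 & \text{if }\delta<0.
\end{cases}
\]
Indeed, by~\eqref{eq:far}, the last conjunct can only be witnessed by the
point of $Y_{h+1}$ that belongs to the same anchor, and it says that this
point has a larger phase. By~\eqref{eq:far} again,
Lemma~\ref{lem:basic}(i) applies to $Y_{h+1}$ and $[0,-\delta)$. So $D_h$
is definable. By Lemma~\ref{lem:basic}(iii), applied to $a$ and
$[0,2c+1)$, there is a last candidate for $a$ if there is any. Finally,
$Y_h=D_h\wedge\neg\lozenge_{[0,1)}D_h$. This completes the induction.

Another downward induction shows that, if an occurrence of $\mathcal O$
based at $a$ has heads $y_1,\ldots,y_m$, then each $y_h$ is a candidate
for $y_h(a)$, so that $y_h\leq y_h(a)$. In particular, $a$ is the base of
an occurrence of $\mathcal O$ iff $y_1(a)$ exists.

\smallskip\noindent\underline{The greatest focus.}
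Let $b$ bound the foci. All bases are at most $b$, so $Y_1$ is bounded by
the point that (G2) gives for $b$. By (G3), $Y_1$ has a greatest element
$y_1(a^\star)$, and $a^\star$ is the last base. Take an occurrence of
$\mathcal O$ with heads $y_h(a^\star)$, and let $x^\star$ be its focus. By
Lemma~\ref{lem:basic}(iii), there is a last point $\hat x\in B_e$ with
$\hat x\geq x^\star$ and $d(x^\star,\hat x)=\{0\}$. Replace $x^\star$ by
$\hat x$, and the later points of its class by the witnesses that $B_e$
provides. This gives an occurrence of $\mathcal O$ with focus $\hat x$.

Let $x$ be any focus in $\mathcal O$. If its base precedes $a^\star$, then
$x<a^\star\leq\hat x$. Otherwise $x$ is in the same layer as $x^\star$,
and its phase is not larger. So either $x\leq x^\star$, or $x>x^\star$ and
$d(x^\star,x)=\{0\}$. As $x\in B_e$, we get $x\leq\hat x$ in both
cases.\qed
\end{proof}

\paragraph{Building the timed word.} We can now carry out the walk.

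\begin{proposition}\label{prop:transfer}
Let $\varphi$ have constants at most $c$. If $\varphi$ holds at some point
of the generalised word, then some timed word satisfies $\varphi$.
\end{proposition}
\begin{proof}
Axiom (A5) holds in timed words and in generalised words, so we may assume
that all intervals of $\varphi$ are bounded. We regard the set $N$ of
anchors as a new proposition; this does not change the definable sets. Let
$\Cl$ be the set of subformulas of $\varphi$, $\lozenge N$ and
$\lozenge_{[0,1)}N$. The \emph{type} of a point is the set of formulas of
$\Cl$ that hold there. By (G2) and Lemma~\ref{lem:anchors}, every type
contains $\lozenge N$, and no type contains both $N$ and
$\lozenge_{[0,1)}N$.

\smallskip\noindent\underline{Stages.}
Let $(T_0,\tau_0)\ldots(T_n,\tau_n)$ be a finite sequence of types with
non-decreasing timestamps. Its \emph{window} is
$W=\{i\leq n\mid\tau_n-\tau_i\leq c\}$. A \emph{stage} consists of such a
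sequence, a strictly increasing map $\pi$ from $W$ to points, and a finite
set $P$ of points, called \emph{promises}, such that:
\begin{enumerate}[(S1)]
\item $\pi(i)$ has type $T_i$ for all $i\in W$, and
$\tau_j-\tau_i\in d(\pi(i),\pi(j))$ for all $i<j$ in $W$;
\item every promise comes after $\pi(n)$, at distance at most $c$;
\item for all $i\leq n$ and all $\lozenge_I\alpha\in T_i$, either there is
$j$ with $i<j\leq n$, $\tau_j-\tau_i\in I$ and $\alpha\in T_j$, or
$i\in W$ and some promise $y$ satisfies $\alpha$ and
$d(\pi(i),y)\subseteq I$.
\end{enumerate}
We call $\pi(n)$ the \emph{current point}. The set $\pi(W)\cup P$, with
its types, its regions, and the current point as focus, is an occurrence
of a pattern. We call it the \emph{pattern of the stage}.

In the initial stage, $n=0$, $\tau_0=0$, the current point satisfies
$\varphi$, and $P$ contains one witness for each $\lozenge_I\alpha$ in its
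type. There are two ways to pass from a stage to another.

A \emph{jump} replaces $\pi(W)\cup P$ by another occurrence of the pattern
of the stage, and keeps the sequence. It preserves (S1)--(S3), which
mention only the order, the types and the regions of these points.

A \emph{step} moves to the successor $x'$ of the current point. Let
$T_{n+1}$ be the type of $x'$. By Lemma~\ref{lem:timing}, we can choose
$\tau_{n+1}$ with $\tau_{n+1}-\tau_i\in d(\pi(i),x')$ for all $i\in W$. We
let $\pi(n+1)=x'$ and restrict $\pi$ to the new window. We remove $x'$
from $P$ if it is there, and add to $P$ a witness, from $x'$, of each
$\lozenge_I\alpha\in T_{n+1}$. Conditions (S1) and (S2) are clear. For
(S3), consider $\lozenge_I\alpha\in T_i$ that relied on a promise $y$.
Since $x'\leq y$, we have $d(\pi(i),x')\leq c$, so $i$ is still in the
window. If $y\neq x'$, then $y$ is still a promise. If $y=x'$, we take
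$j=n+1$.

\smallskip\noindent\textbf{Claim.}
From any stage, and for any point $b$ at or after its current point,
finitely many jumps and steps lead to a stage with current point $b$.

\smallskip\noindent\textbf{Proof of the claim.}
Among the occurrences of the pattern of the stage whose focus is at most
$b$, jump to one with the greatest focus. It exists by
Proposition~\ref{prop:latest}, since $\{x\mid x\leq b\}$ is definable. If
the current point is now $b$, stop. Otherwise make one step, which does
not go beyond $b$, and repeat.

Suppose that this never stops. Let $\Pi_k$ be the pattern and $x_k$ the
current point after the $k$-th jump. Then $x_1<x_2<\cdots<b$. We encode
$\Pi_k$ as follows. Take a timing of its points, with the focus at time
$0$. Describe each point by its type, the integer part of its time (which
lies between $-c$ and $c$), and a bit telling whether it is the focus. For
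each fractional part, list the descriptions of the points with that
fractional part, in their order. Then list these words by increasing
fractional part. The result is a word of words over a finite alphabet.

By Higman's lemma, applied twice, there are $k<l$ such that the code of
$\Pi_k$ embeds in that of $\Pi_l$. The embedding maps the focus to the
focus. It preserves types, integer parts, the comparison of fractional
parts, and the order of points with equal fractional parts. So it
preserves the order and the regions. Hence $\Pi_k$ has an occurrence with
focus $x_l$, and $x_k<x_l\leq b$. This contradicts the choice of $x_k$,
and proves the claim.

\smallskip\noindent\underline{The timed word.}
Starting from the initial stage, we go round the formulas $\alpha\U\beta$
of $\Cl$ forever. When $\alpha\U\beta$ belongs to the current type, we
pick a later point $b$ that satisfies $\beta$, make one step, and reach
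$b$ by the claim. The sequence has then grown, and its last type contains
$\beta$. Since all types contain $\lozenge N$, we obtain an infinite
sequence $(T_0,\tau_0)(T_1,\tau_1)\ldots$ in which infinitely many types
contain $N$.

Let $\lozenge_I\alpha\in\Cl$. If $i<j$, $\tau_j-\tau_i\in I$ and
$\alpha\in T_j$, then $\lozenge_I\alpha\in T_i$. This follows from (S1) at
a stage whose last position is $j$. In particular, positions whose types
contain $N$ are at least one time unit apart, so \emph{time diverges}.
Every position therefore leaves the window at some stage, and (S3) gives
the converse: if $\lozenge_I\alpha\in T_i$, then such a $j$ exists.

Let $\alpha\U\beta\in\Cl$. The types $T_i$ and $T_{i+1}$ are those of a
point and its successor. So $\alpha\U\beta\in T_i$ iff $T_{i+1}$ contains
$\beta$, or contains both $\alpha$ and $\alpha\U\beta$. By construction,
$\alpha\U\beta$ cannot stay forever in the types while $\beta$ never
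appears. Hence $\alpha\U\beta\in T_i$ iff some $j>i$ has $\beta\in T_j$
and $\alpha\in T_k$ for all $i<k<j$.

Let $\sigma_i$ be the set of propositions in $T_i$, and let
$\theta=(\sigma_0,\tau_0)(\sigma_1,\tau_1)\ldots$ By induction on
$\psi\in\Cl$, we have $(\theta,i)\models\psi$ iff $\psi\in T_i$. Since
$\varphi\in T_0$, the timed word $\theta$ satisfies $\varphi$.\qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $c\geq1$, and let $\varphi$ be a future MTL formula with integer
constants at most $c$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\varphi$ is valid over time-divergent infinite timed words, in the
pointwise semantics;
\item $\varphi$ has a $(4c+2)$-certificate;
\item $\varphi$ has a derivation with constants at most $4c+2$;
\item $\varphi$ is derivable.
\end{enumerate}
\end{theorem}
\begin{proof}
We saw in Section~\ref{sec:system} that (ii) implies (iii) and that (iv)
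implies (i). Trivially, (iii) implies (iv). If (ii) fails, then
$\neg\neg\varphi$ has no $(4c+2)$-certificate either. By
Proposition~\ref{prop:henkin}, $\neg\varphi$ holds at a point of a
generalised word. By Proposition~\ref{prop:transfer}, some timed word
satisfies $\neg\varphi$, so (i) fails.\qed
\end{proof}

\section{MTL model-checking with timers}\label{sec:mc}

In this section, we fix a Büchi timed automaton $\Bb$ \cite{AD94}. Its
transitions are labelled by subsets of a finite set of propositions, and
its guards are conjunctions of constraints $x\in I$. For a formula
$\varphi$ over these propositions, we write $\Bb\models\varphi$ if every
time-divergent word accepted by $\Bb$ satisfies $\varphi$.

\paragraph{Describing the runs.} We recall the usual description of runs
by a formula. We take a new proposition for each transition, and use
position $0$ for the instant at which all clocks start. An LTL formula
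$\mathit{path}$ says that each later position carries exactly one
transition and agrees with its label, and that these transitions form a
path from the initial location that visits accepting locations infinitely
often. Let $\mathit{reset}_x$ be the disjunction of the transitions that
reset $x$, and $\mathit{test}_{x,I}$ the disjunction of those whose guard
contains $x\in I$. Let $\mathit{ok}_x$ be the conjunction of the formulas
$\neg\big((\neg\mathit{reset}_x)\U_J\mathit{test}_{x,I}\big)$, where
$x\in I$ is a constraint of $\Bb$ and $J$ is a maximal interval disjoint
from $I$. Finally, let
\[
\chi_\Bb=\mathit{path}\wedge\bigwedge_x\big(\mathit{ok}_x\wedge
\Box(\mathit{reset}_x\rightarrow\mathit{ok}_x)\big).
\]

\begin{corollary}
$\Bb\models\varphi$ iff $\chi_\Bb\rightarrow\X\varphi$ is derivable, iff
this formula has a $C$-certificate for some $C$.
\end{corollary}
\begin{proof}
Take a model of $\chi_\Bb$, measure time from position $0$, and delete
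that position. The result is a time-divergent accepting run of $\Bb$, and
all such runs arise in this way. So $\Bb\models\varphi$ iff
$\chi_\Bb\rightarrow\X\varphi$ is valid. Now apply
Theorem~\ref{thm:complete}.\qed
\end{proof}

Checking a certificate takes one LTL validity test, and involves no
clocks, regions or zones. Adding timers and axiom instances in a fair
order, and calling an LTL solver each time, is thus a procedure that
terminates exactly when $\Bb\models\varphi$. Since the problem is
undecidable \cite{OW06}, the size of the smallest certificate has no
computable bound.

\section{Axioms alone are not enough}\label{sec:needed}

One may wonder whether the timer rule is a convenience that a few more
axioms would make superfluous. We show that it is not, and that Gabbay's
\emph{irreflexivity rule} \cite{G81} does not replace it either. The
latter infers $\varphi$ from $p\wedge\Box\neg p\rightarrow\varphi$, when
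$p$ does not occur in $\varphi$. Recall that the formulas $\varphi_k$ of
Example~\ref{ex:count} are valid, and use two propositions and the
constants $0$ and $1$.

\begin{theorem}\label{thm:needed}
Let $\mathit{Ax}$ be a finite set of valid formulas, with arbitrary
constants. For some $k$, the formula $\varphi_k$ cannot be derived from
(A0)--(A5) and the substitution instances of $\mathit{Ax}$ by modus
ponens, necessitation and the irreflexivity rule.
\end{theorem}
\begin{proof}
Let $\mathit{Ax}'$ be obtained from $\mathit{Ax}$ by eliminating unbounded
intervals with (A5), and let $\Cl$ be the set of its subformulas. A
\emph{$k$-labelling} is a sequence $T_0T_1\ldots$ of subsets of $\Cl$ that
respect the Boolean connectives and such that, for formulas of $\Cl$:
\begin{itemize}
\item $\alpha\U\beta\in T_i$ iff $T_{i+1}$ contains $\beta$, or contains
both $\alpha$ and $\alpha\U\beta$;
\item $\lozenge_I\alpha\in T_i$ iff $\alpha\in T_j$ for some $j>i$ with
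$(j-i)/k\in I$.
\end{itemize}
Let $\Lambda(k)$ be the set of pairs $(T_0,T)$ such that some
$k$-labelling starts with $T_0$ and is eventually constant with value $T$.
There are finitely many such sets. So we can fix $2\leq m<k$ with
$\Lambda(m)=\Lambda(k)$.

\smallskip\noindent\underline{A structure with two rates.}
Consider the points
\[
a_0<a_1<a_2<\cdots\qquad\cdots<b_{-1}<b_0<b_1<\cdots
\]
where every $a_i$ precedes every $b_j$. The distance from $a_i$ to $a_j$
is $(j-i)/k$, and from $b_i$ to $b_j$ it is $(j-i)/m$. The distance from
$a_i$ to $b_j$ is infinite, and belongs exactly to the unbounded
intervals. Distances add up, and each point has finitely many later points
within any bounded distance. So (A1)--(A5) hold at all points, under any
valuation of the propositions.

Call a set \emph{stable} if, for some $K$, it contains all or none of the
points $a_i$ and $b_{-i}$ with $i\geq K$. We then say that it holds, or
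fails, \emph{near the gap}. A valuation is stable if it gives a stable set
to each proposition. Under such a valuation, every formula defines a
stable set. This is clear for Boolean connectives. For bounded $I$, since
$m,k\geq2$, the formula $\lozenge_I\alpha$ holds near the gap if $\alpha$
does and $I\neq\{0\}$, and fails there otherwise. The formula
$\alpha\U\beta$ holds near the gap if $\beta$ does, and fails there if
both $\alpha$ and $\beta$ do. In the remaining case,
$\alpha\wedge\neg\beta$ holds near the gap, so $\alpha\U\beta$ is constant
there. Unbounded intervals are handled by (A5).

Call a formula \emph{good} if it holds at all points under all stable
valuations. By the above, substitution preserves goodness. So do modus
ponens and necessitation, and so does the irreflexivity rule, because
singletons are stable.

\smallskip\noindent\underline{The axioms are good.}
Suppose that $\psi\in\mathit{Ax}'$ fails at some point under a stable
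valuation. The part of the structure from any $b_j$ on is a timed word,
and $\psi$ is valid. So this point is some $a_i$. The sets of formulas of
$\Cl$ true at $a_i,a_{i+1},\ldots$ form a $k$-labelling. It starts with a
set $T_0$ that omits $\psi$, and is eventually constant, with value $T$
say. Let $T'_j$ be the set of formulas of $\Cl$ true at $b_j$. By
stability, $T'_{-j}=T$ for all large $j$.

Since $\Lambda(m)=\Lambda(k)$, there is an $m$-labelling
$T_0T_1\ldots T_nTTT\ldots$ with the same $T_0$ and $T$. For $j$ large
enough, the sequence
\[
T_0\,T_1\ldots T_n\,T'_{-j}\,T'_{-j+1}\ldots
\]
is an $m$-labelling too, because the conditions at positions $0,\ldots,n$
look only a bounded number of positions ahead. Give its $i$-th position
the timestamp $i/m$ and the propositions in its label. In this timed word,
the labels are the sets of true formulas of $\Cl$ from position $n+1$ on.
By backward induction, this also holds at positions $n,\ldots,0$. So the
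word does not satisfy $\psi$, a contradiction.

Hence the formulas of $\mathit{Ax}'$, and so those of $\mathit{Ax}$, are
good. The same splicing shows that every valid LTL formula is good: take
for $\Cl$ the set of its subformulas, for which the rate of a labelling
plays no role. So (A0) is good, and all formulas derivable as in the
statement are good.

\smallskip\noindent\underline{The formula $\varphi_k$ is not good.}
Let $p$ hold only at $a_k$, and let $q$ hold only at $b_1,\ldots,b_m$.
These sets are stable. The premise of $\varphi_k$ holds at $a_0$. But
$b_0$ satisfies $\Box_{[0,1]}q$, and it does not satisfy $\X^kq$, since
$k>m$.\qed
\end{proof}

\end{document}
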